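# Entropy and the Fluctuations of Density Estimates from an Individual Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

A density whose variation obeys a known bound can be estimated consistently from an individual sequence, but not at any uniform rate. We ask how many times the estimates must move by $\epsilon$ in $L_1$, on average over the starting point of the sequence. Suppose that the bound on the variation is a constant $2\gamma$, and that the limiting density $f$ is unimodal with finite differential entropy $h(f)$. For the best consistent scheme and the worst sequence, the answer is
$$(4+o(1))\,\frac{h(f)+\log\gamma}{\epsilon^2}$$
as $\epsilon\to0$ and $h(f)+\log\gamma\to\infty$. The lower bound already holds for finite-state hidden Markov processes. The upper bound is attained by one scheme that depends on neither $f$ nor $\epsilon$, and it does not require unimodality.

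## 1 Introduction

Consider the problem of recovering a density $f$ from numbers $x_1,x_2,\ldots$ whose relative frequencies in intervals converge to the probabilities assigned by $f$. Almost every sample path of a stationary ergodic process with marginal density $f$ is a sequence of this kind.

Adams and Nobel [1] proved that no scheme is $L_1$ consistent for all ergodic processes. Nobel, Morvai and Kulkarni [9] showed that a known bound on the variation of $f$ makes consistent estimation possible for every individual sequence. They also showed that finiteness of the variation is not enough, by forcing the estimates to oscillate forever.

Their positive result has no uniform rate of convergence, since a sequence may begin with any prefix. Their negative result suggests a different quantitative question: when the variation bound is known, how much oscillation can still be forced?

Counting oscillations is an established substitute for rates in ergodic theory; see Kachurovskii [5], Jones, Kaufman, Rosenblatt and Wierdl [4], and Kalikow and Weiss [6]. Avigad and Rute [2] extended such bounds to uniformly convex spaces. These results concern averages rather than arbitrary estimates, and $L_1$ is not uniformly convex. Forced changes of a statistical conclusion have also been studied under the name of retractions, for example by Kelly and Mayo-Wilson [7].

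The closest earlier work on the role of entropy is that of Neyman [8]. He used Pinsker's inequality to bound the variation of a martingale of probability vectors in terms of its initial entropy $H$, and gave a version for martingales lying below an envelope. He used products of binary martingales to show that, for uniform initial vectors, the order of the bound is correct. Stopping at moves of size $\epsilon/2$ in his argument bounds the expected number of $\epsilon$-fluctuations of a martingale by $8H/\epsilon^2$. A related use of entropy, to compare ergodic averages across dyadic scales, appears in [3].

We obtain upper and lower bounds for the estimation problem of [9]. Theorem 1 gives, for each of the classes considered there, a consistent scheme whose mean number of $\epsilon$-fluctuations is at most about $4/\epsilon^2$ times an entropy of the limiting density. Theorem 2 is a lower bound for every consistent scheme. For a constant variation bound and a unimodal density the two agree to first order, including the constant 4, when $\epsilon$ is small and the entropy is large. We also give an example in which the scheme of [9] satisfies no finite bound.

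## 2 The Deterministic Setting

Write $\|\cdot\|$ for the $L_1$ norm, $|A|$ for the length of an interval $A$, and $\mu_f$ for the measure with density $f$. Logarithms are natural unless a base is shown.

We use the framework of [9]. Let $\hat\mu_n$ be the empirical measure of the first $n$ terms of $\mathbf x=(x_1,x_2,\ldots)$. The set $\Omega(f)$ consists of the sequences for which $\hat\mu_n(A)\to\mu_f(A)$ for every interval $A$. Let $V(f:a,b)$ be the total variation of $f$ on $[a,b)$. Given a nondecreasing $\alpha:\mathbb Z^+\to(0,\infty)$, put
$$\mathcal F(\alpha)=\{\text{densities } f: V(f:-i,i)<\alpha(i)\text{ for all } i\ge1\},\qquad \Omega(\alpha)=\bigcup_{f\in\mathcal F(\alpha)}\Omega(f).$$
The class $\mathcal F(\alpha)$ is convex. A scheme $\Phi$ assigns to $x_1,\ldots,x_n$, in a jointly Borel way, an integrable function $\phi_n$. It is consistent for $\Omega(\alpha)$ if $\|\phi_n-f\|\to0$ whenever $f\in\mathcal F(\alpha)$ and $\mathbf x\in\Omega(f)$.

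For a sequence $(u_s)$ in a normed space, the number of $\epsilon$-fluctuations $N_\epsilon(u)$ is the supremum of the integers $m$ for which there are indices
$$s_1<t_1\le s_2<t_2\le\cdots\le s_m<t_m\quad\text{with}\quad\|u_{t_i}-u_{s_i}\|\ge\epsilon\ \text{ for all } i.$$
This number is unchanged by repeating a term in place or by reversing a finite sequence. It does not increase on passing to a subsequence, and it drops by at most one when the first term is deleted. Moving every term by at most $\eta$ turns $\epsilon$-fluctuations into $(\epsilon-2\eta)$-fluctuations.

Let $N_{\epsilon,n}(\Phi,\mathbf x)=N_\epsilon(\phi_1,\ldots,\phi_n)$, and let $N_\epsilon(\Phi,\mathbf x)$ be its limit in $n$. For a consistent scheme and $\epsilon<2$, a suitable prefix makes this count as large as one likes. We therefore average over the starting point. With $\sigma^t\mathbf x=(x_{t+1},x_{t+2},\ldots)$, define the *mean number of fluctuations*
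$$\bar N_\epsilon(\Phi,\mathbf x)=\sup_n\ \limsup_{T\to\infty}\ \frac1T\sum_{t=0}^{T-1}N_{\epsilon,n}(\Phi,\sigma^t\mathbf x).$$
If $\mathbf X$ is stationary and ergodic with marginal density $f$, then by Birkhoff's theorem and monotone convergence, almost surely,
$$\mathbf X\in\Omega(f)\quad\text{and}\quad\bar N_\epsilon(\Phi,\mathbf X)=E\,N_\epsilon(\Phi,\mathbf X).\tag{1}$$

Define the envelope of $\mathcal F(\alpha)$, and the entropy of a density $f\le\Gamma$ relative to it, by
$$\Gamma(x)=\sup\{g(y):g\in\mathcal F(\alpha),\ \lfloor y\rfloor=\lfloor x\rfloor\},\qquad H(f)=\int f\log\frac{\Gamma}{f}\in[0,\infty].$$
Then $0<\Gamma\le\alpha(i)+1$ on $[-i,i)$. If $\alpha\equiv2\gamma$, each member of the class is at most $\gamma$, because it takes arbitrarily small values on both sides of any point. Uniform densities approach this bound. So in this case $\Gamma\equiv\gamma$ and
$$H(f)=h(f)+\log\gamma,\qquad\text{where } h(f)=-\int f\log f.$$

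We now describe the scheme. For $i\ge1$ let $\lambda_i\le2^{-i}/(\alpha(i)+1)$ be a power of $1/2$. The partition $\pi_j$ divides $[i-1,i)$ and $[-i,-i+1)$ into half-open intervals of length $2^{-j}\lambda_i$, for every $i$. These partitions are nested, and on each cell $A$ the function $\Gamma$ is a constant not exceeding $1/|A|$. Let $\mu\circ\pi_j$ be the histogram equal to $\mu(A)/|A|$ on $A\in\pi_j$, and write $f\circ\pi_j=\mu_f\circ\pi_j$.

Fix an $L_1$-dense sequence $\psi_1,\psi_2,\ldots$ in $\mathcal F(\alpha)$. For each $i,j\ge1$ choose a finite set $\mathcal C_{ij}$ of cells of $\pi_j$ carrying $\psi_i$-mass at least $1-2^{-j}$, and let
$$L_{ij}=2^{3j+11}\,\#\mathcal C_{ij}.$$
Start with $k_0=0$ and $g_0=\psi_1$. Given $k_{j-1}$, let $k_j$ be the least $k$ for which some $i\le k$ satisfies $L_{ij}\le k-k_{j-1}$ and
$$\|\hat\mu_{2^l}\circ\pi_j-\psi_i\|\le2^{1-j}\quad\text{for all } k-L_{ij}<l\le k.\tag{2}$$
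Let $g_j=\psi_i$ for the least such $i$. If there is no such $k$, put $k_j=\infty$ and stop. The scheme $\Phi^\circ$ is
$$\phi_n^\circ=g_j\quad\text{for }2^{k_j}\le n<2^{k_{j+1}}.\tag{3}$$
Thus a new estimate is adopted only after it has fitted the data through many doublings of the sample size.

**Theorem 1.** *The scheme $\Phi^\circ$ is consistent for $\Omega(\alpha)$. For every $f\in\mathcal F(\alpha)$, every $\mathbf x\in\Omega(f)$ and every $0<\epsilon\le2$,*
$$\bar N_\epsilon(\Phi^\circ,\mathbf x)\le\frac{4\,(H(f)+4)}{\epsilon^2}+\log_2\frac{H(f)+4}{\epsilon}+7.\tag{4}$$

By (1), this has an immediate stochastic counterpart.

**Corollary 1.** *If $\mathbf X$ is stationary and ergodic with marginal density $f\in\mathcal F(\alpha)$, then $\|\phi_n^\circ-f\|\to0$ almost surely. For $0<\epsilon\le 2$, the expectation $E\,N_\epsilon(\Phi^\circ,\mathbf X)$ is at most the right side of (4).*

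**Remark.** The scheme $\Phi^*$ of [9] need not satisfy any such bound. It reports the dyadic histogram of width $2^{-k}$, where $k\le b_n$ is the largest index for which that histogram has variation less than $4\alpha(i)$ on $[-i,i)$ for all $i\le k$. Here $b_n\to\infty$.

Take $\alpha\equiv3$. Let $g$ equal $12$ on $[\frac7{16},\frac12)$, equal $4$ on $[\frac12,\frac9{16})$, and vanish elsewhere. For independent samples from $g$, let $p_n$ be the larger of the relative frequencies of these two intervals. The histogram has variation $8p_n$ for $k=2$, variation $16p_n$ for $k=3$, and variation at least $16$ for $k\ge4$. Once $b_n\ge3$, the scheme therefore selects $k=3$ if $p_n<3/4$ and $k=2$ otherwise.

Both cases occur infinitely often, almost surely. Histograms with $k=2$ put mass $1/2$ outside $[\frac38,\frac58)$, and those with $k=3$ put none there. Hence $E_gN_{1,n}\to\infty$.

The uniform density $f$ on $[0,1)$ belongs to $\mathcal F(\alpha)$ and equals $\frac1{12}g+\frac{11}{12}g'$ for a density $g'$. Sample from $g$ or $g'$ according to a hidden label with these probabilities, redrawing the label with probability $\rho>0$ at each step. This process is ergodic with marginal $f$, and
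$$E\,N_1(\Phi^*,\mathbf X)\ge\tfrac1{12}(1-\rho)^nE_gN_{1,n}.$$
Letting $\rho\to0$ and then $n\to\infty$, we get from (1) that $\sup_{\mathbf x\in\Omega(f)}\bar N_1(\Phi^*,\mathbf x)=\infty$.

We turn to lower bounds. A *hidden Markov process* here is driven by a stationary, irreducible, aperiodic chain on a finite set. Given the chain, the observations are independent, each with a density determined by the current state. Such processes are stationary and ergodic. Define
$$G(f)=\sup\sum_i p_i\log\frac1{p_i},$$
where the supremum is over finite, possibly empty, families of densities $u_i\in\mathcal F(\alpha)$ carried by disjoint sets, and weights $p_i>0$ with $\sum_ip_iu_i\le f$ almost everywhere.

**Theorem 2.** *For every $\delta\in(0,1)$ there are constants $\epsilon_\delta>0$ and $C_\delta<\infty$, depending only on $\delta$, with the following property. Let $\Phi$ be $L_1$ consistent in probability for every hidden Markov process with marginal density in $\mathcal F(\alpha)$. Then for every $f\in\mathcal F(\alpha)$ and $0<\epsilon\le\epsilon_\delta$,*
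$$\sup_{\mathbf X}E\,N_\epsilon(\Phi,\mathbf X)\ge\frac{(4-\delta)\,(G(f)-C_\delta)}{\epsilon^2},$$
*where the supremum is over hidden Markov processes with marginal density $f$. For every $0<\epsilon\le1/3$, the same supremum is at least $(G(f)-4)/(10\epsilon^2)$.*

To compare the two theorems, let
$$R_\epsilon(f)=\inf_\Phi\ \sup_{\mathbf x\in\Omega(f)}\bar N_\epsilon(\Phi,\mathbf x),$$
where $\Phi$ ranges over the schemes consistent for $\Omega(\alpha)$. The competing schemes may be tailored to $f$ and $\epsilon$.

**Corollary 2.** *Let $\alpha\equiv2\gamma$.*

*(a) Uniformly over $\gamma$ and over unimodal $f\in\mathcal F(\alpha)$ with $h(f)<\infty$,*
$$R_\epsilon(f)=(4+o(1))\,\frac{h(f)+\log\gamma}{\epsilon^2}$$
*as $\epsilon\to0$ and $h(f)+\log\gamma\to\infty$, at any relative speed. If $f\in\mathcal F(\alpha)$ is unimodal and $h(f)=\infty$, then $R_\epsilon(f)=\infty$ for $\epsilon\le1/3$.*

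*(b) For any fixed density $f$ of bounded variation with $h(f)<\infty$, unimodal or not, $R_\epsilon(f)=(4+o(1))\,\epsilon^{-2}\log\gamma$ as $\epsilon\to0$ and $\gamma\to\infty$.*

**Example.** Take $\alpha\equiv2\gamma$. Part (a) covers the uniform, exponential and normal densities discussed in [9]. For a normal density with standard deviation $s$, the optimal count is asymptotic to $4\epsilon^{-2}\log(\gamma s)$ as $\epsilon\to0$ and $\gamma s\to\infty$.

Densities on $[0,1]$ have $h(f)\le0$, with equality for the uniform density. So the worst case over the members of $\mathcal F(\alpha)$ supported on $[0,1]$ is $(4+o(1))\,\epsilon^{-2}\log\gamma$ as $\epsilon\to0$ and $\gamma\to\infty$. This is a quantitative counterpart of the impossibility theorem of [9], which concerns the union of these classes over $\gamma$.

We do not claim that the two bounds match for every $f$ and $\alpha$, and we do not determine the best constant for fixed $\epsilon$. Theorem 1 is proved in Section 3. Theorem 2 and Corollary 2 are proved in Section 4.

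## 3 Proof of Theorem 1

**Lemma 1.** *If $f\in\mathcal F(\alpha)$, then $\|f-f\circ\pi_j\|\le2^{-j}$ and $H(f\circ\pi_j)\le H(f)+2^{-j}$.*

**Proof.** Let $\omega_A=\sup_Af-\inf_Af$. Then
$$\sum_{A\in\pi_j}|A|\,\omega_A\le\sum_{i\ge1}2^{-j}\lambda_i\,\alpha(i)\le2^{-j},$$
which gives the first claim. On a cell $A$ where $f$ has mean $u>0$ and supremum $s$, the contribution to $H(f\circ\pi_j)$ exceeds the contribution to $H(f)$ by
$$\int_Af\log(f/u)\le u|A|\log(s/u)\le|A|(s-u)\le|A|\,\omega_A.$$
Summing over the cells gives the second claim. $\Box$

For $y\in\ell^2(\mathbb Z)$, let $U_ly(t)$ be the average of $y$ over $[t,t+2^l)$. Let $D_ly(t)$ be its average over the dyadic block of length $2^l$ containing $t$. The next inequality and its method of proof are known; see [4] and [2, Lemma 2.4]. We include the argument to fix a constant.

**Lemma 2.** $\sum_{l\ge0}\|U_ly-D_ly\|_2^2\le324\,\|y\|_2^2$.

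**Proof.** Write $y$ as the orthogonal sum of $y_j=D_{j-1}y-D_jy$, $j\ge1$.

If $l\ge j$, then $D_ly_j=0$. Since $y_j$ sums to zero on each dyadic block of length $2^j$,
$$|U_ly_j(t)|\le2^{j-l}\big(D_j|y_j|(t)+D_j|y_j|(t+2^l)\big).$$
If $l<j$, then $D_ly_j=y_j$. Since $y_j$ is constant on dyadic blocks of length $2^{j-1}$,
$$\|y_j(\cdot+s)-y_j\|_2\le2\,(s/2^{j-1})^{1/2}\|y_j\|_2\quad\text{for }0\le s<2^l.$$
In both cases $\|(U_l-D_l)y_j\|_2\le3\cdot2^{-|l-j|/2}\|y_j\|_2$. As $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$, the triangle inequality and Young's convolution inequality finish the proof. $\Box$

The constant 4 comes from the following lemma. For a function $z\ge0$ put
$$\bar z=\min(z,\Gamma),\qquad\chi(z)=\bar z\log(e\Gamma/\bar z).$$
At each point, $\chi$ is a nonnegative, continuous, concave function of the value of $z$.

**Lemma 3.** *Let $z_0,\ldots,z_K$ be a martingale of densities on a finite probability space, each having bounded support and constant on the cells of $\pi_r$. Then*
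$$E\,N_\epsilon(\bar z_0,\ldots,\bar z_K)\le\frac4{\epsilon^2}\,E\int\chi(z_0).$$

**Proof.** All functions in this proof are constant on the cells of $\pi_r$ and have bounded support. Let $z$ be a density, and let $c$ satisfy $0\le c\le\Gamma$, $\int c\le1$, and $c>0$ wherever $z>0$. Define
$$\Lambda(z,c)=\int\big(z\log(c/\Gamma)-c\big).$$
This is affine in $z$ and nonpositive, and $\Lambda(z,\bar z)=-\int\chi(z)$.

Let $d=\|\bar z-c\|$ and $c_\theta=c+\theta(\bar z-c)$. We have $(z-\bar z)(\bar z-c)\ge0$, because $\bar z=\Gamma\ge c$ wherever $z>\bar z$. So for $0\le\theta<1$, integrating over $\{c>0\}$,
$$\frac{\partial}{\partial\theta}\Lambda(z,c_\theta)=\int\frac{(z-c_\theta)(\bar z-c)}{c_\theta}\ge(1-\theta)\int\frac{(\bar z-c)^2}{c_\theta}\ge(1-\theta)\,d^2.$$
The last step uses the Cauchy–Schwarz inequality and $\int c_\theta\le1$. Hence
$$\Lambda(z,c_\theta)-\Lambda(z,c)\ge\tfrac12\big(d^2-(1-\theta)^2d^2\big),\qquad0\le\theta\le1.\tag{5}$$

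We follow $\bar z_k$ with a ball of center $c_k$ and radius $\rho_k$, starting from $c_0=\bar z_0$ and $\rho_0=0$. At time $k$ write $c=c_{k-1}$, $\rho=\rho_{k-1}$ and $d=\|\bar z_k-c\|$, and update as follows.

1. If $d+\rho\ge\epsilon$, *restart*: put $c_k=\bar z_k$ and $\rho_k=0$.
2. If $d+\rho<\epsilon$ and $d\le\rho$, keep the ball.
3. Otherwise put $\rho_k=(d+\rho)/2$ and $c_k=c+\theta(\bar z_k-c)$, where $(1-\theta)d=\rho_k$.

The third rule is the enclosing-ball update of Zarrabi-Zadeh and Chan [10]. The new ball contains both $\bar z_k$ and the old ball. Thus if $s<t$ and there is no restart in $(s,t]$, then $\bar z_s$ lies in the ball at time $t-1$, and $\|\bar z_t-\bar z_s\|<\epsilon$. It follows that $N_\epsilon(\bar z_0,\ldots,\bar z_K)$ is at most the number of restarts.

A nonnegative martingale stays at zero once it gets there. By induction, $c_{k-1}$ and $c_k$ are therefore positive wherever $z_k$ is, almost surely.

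Consider the effect of the update on $\Lambda(z_k,c)-\rho^2/2$. By (5), in case 1 it increases by at least $(d^2+\rho^2)/2\ge\epsilon^2/4$. In case 3 it increases by at least $(d^2+\rho^2-2\rho_k^2)/2\ge0$. Put $W_k=\Lambda(z_k,c_k)-\rho_k^2/2$. Since $\Lambda$ is affine in its first argument, the martingale property gives
$$EW_k\ge EW_{k-1}+\frac{\epsilon^2}4\,P\{\text{restart at time }k\}.$$
Sum over $k$, and use $W_K\le0$ and $W_0=-\int\chi(z_0)$. $\Box$

**Proof of Theorem 1.** Fix $f\in\mathcal F(\alpha)$ and $\mathbf x\in\Omega(f)$.

*Consistency.* By Scheffé's lemma, $\hat\mu_n\circ\pi_j\to f\circ\pi_j$ in $L_1$ for each $j$. If $\|\psi_i-f\|<2^{-j}$, Lemma 1 shows that (2) holds for all large $k$. Hence every $k_j$ is finite. Averaging over cells contracts the $L_1$ norm, so for $j\ge r$,
$$\|g_j-f\|\le2\cdot2^{-r}+2^{1-j}+\|\hat\mu_{2^{k_j}}\circ\pi_r-f\circ\pi_r\|.$$
Letting $j\to\infty$ and then $r\to\infty$ proves consistency.

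*A martingale.* For (4) we may assume that $H=H(f)$ is finite. Let $r$ be the least integer with $2^r\ge18(H+4)/\epsilon$, and put $\epsilon'=\epsilon-18\cdot2^{-r}$. Then
$$r\le\log_2\frac{H+4}\epsilon+6,\qquad\epsilon'\ge\frac{H+3}{H+4}\,\epsilon.\tag{6}$$
Since $N_{\epsilon,n}$ is nondecreasing in $n$ and at most $n$, it suffices in the definition of $\bar N_\epsilon$ to take $n=2^K$ and $T$ a multiple of $2^K$.

Let $t$ be uniform on $\{0,\ldots,T-1\}$. For $0\le l\le K$, let $\nu_l$ be the empirical measure of $x_{t+1},\ldots,x_{t+2^l}$. Let $\beta_l$ be the empirical measure of the terms $x_{s+1}$ with $s$ in the dyadic block of length $2^l$ containing $t$. Then
$$z_k=\beta_{K-k}\circ\pi_r,\qquad0\le k\le K,$$
is a martingale with $Ez_0=\hat\mu_T\circ\pi_r$.

Define
$$S_j=\sum_{l=0}^K\sum_{A\in\pi_j}\big(\nu_l(A)-\beta_l(A)\big)^2.$$
Apply Lemma 2 to the indicator of $\{s:0\le s<2T,\ x_{s+1}\in A\}$ and sum over $A\in\pi_j$. This gives $ES_j\le648$. Let $J$ be the largest $j\ge1$ with $S_j>2^{j+11}$, or $0$ if there is none. It is finite because $S_j\le2(K+1)$, and Markov's inequality gives
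$$EJ\le\sum_{j\ge1}648\,j\,2^{-j-11}<1.\tag{7}$$

*Comparison with the estimates.* Run the scheme on $\sigma^t\mathbf x$ up to time $2^K$, and let $g_0,\ldots,g_q$ be the estimates adopted. Suppose that $\max(r,J+1)\le j\le q$, and let $i$ be the index selected in (2).

Among the $L_{ij}$ values of $l$ in (2) there is one, say $l_j$, whose contribution to $S_j$ is at most $2^{j+11}/L_{ij}$. By the Cauchy–Schwarz inequality,
$$\sum_{A\in\mathcal C_{ij}}|\nu_{l_j}(A)-\beta_{l_j}(A)|\le2^{-j}.$$
The mass of $g_j$ outside these cells is at most $2^{-j}$. Together with (2), this yields
$$\|g_j-\beta_{l_j}\circ\pi_j\|=2\int(g_j-\beta_{l_j}\circ\pi_j)_+\le2\,(2^{-j}+2^{1-j}+2^{-j})=8\cdot2^{-j}.$$
Now average over $\pi_r$ and apply Lemma 1 to $g_j$. Since $g_j\le\Gamma$, truncation at $\Gamma$ can only reduce the distance to $g_j$. Therefore
$$\|g_j-\bar z_{K-l_j}\|\le9\cdot2^{-r}.\tag{8}$$
The indices $l_j\in(k_{j-1},k_j]$ increase strictly with $j$, and at most $r+J$ initial estimates have been left out. The elementary properties of $N_\epsilon$ now give, for every $t$,
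$$N_{\epsilon,2^K}(\Phi^\circ,\sigma^t\mathbf x)\le r+J+N_{\epsilon'}(\bar z_0,\ldots,\bar z_K).\tag{9}$$

*The entropy term.* Where $z_0$ is positive it is at least $2^{-K}\Gamma$, because $\Gamma\le1/|A|$ on each cell $A$. Thus $\chi(z_0)\le(K+1)z_0$. For an integer $B\ge1$, use this bound outside $[-B,B)$ and Jensen's inequality inside:
$$E\int\chi(z_0)\le\int_{-B}^B\chi(\hat\mu_T\circ\pi_r)+(K+1)\,\hat\mu_T\big([-B,B)^c\big).$$
The first integral involves finitely many cells. Let $T\to\infty$ and then $B\to\infty$. By Lemma 1,
$$\limsup_{T\to\infty}E\int\chi(z_0)\le H(f\circ\pi_r)+1\le H+2.$$
Combining this with (7), (9) and Lemma 3, we obtain
$$\bar N_\epsilon(\Phi^\circ,\mathbf x)\le r+1+\frac{4(H+2)}{(\epsilon')^2}.$$
Inequality (4) follows from (6) and $(H+2)(H+4)\le(H+3)^2$. $\Box$

**Remark.** The scheme $\Phi^\circ$ reacts slowly, but the leading term of (4) is compatible with eventual polynomial convergence on well-behaved sequences. Let $\{\tau_n\}$ be any other scheme. For $k_j\le k<k_{j+1}$ and $2^k\le n<2^{k+1}$, report $\tau_{2^k}$ if the polygonal path
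$$g_j,\ \tau_{2^{k_j}},\ \tau_{2^{k_j+1}},\ \ldots,\ \tau_{2^k}$$
has $L_1$ length at most $10\cdot2^{-j}$. Otherwise report $g_j$.

During stage $j$ the modified estimates stay within $10\cdot2^{-j}$ of $g_j$, so they are consistent for $\Omega(\alpha)$. They travel at most $20\cdot2^{-j}$ within the stage, so the stages left out of (9) contribute at most $40/\epsilon$ further fluctuations. In the other stages, (8) holds with 19 in place of 9. Replacing 18 by 38 in the choice of $r$ and $\epsilon'$ gives (4) with $40/\epsilon+1$ added.

Suppose now that $\|\tau_n-f\|$ and $\sup_A|\hat\mu_n(A)-\mu_f(A)|$, with $A$ ranging over intervals, are both $O(n^{-a})$ for some $a>0$. Since $k_j\ge8^j\#\mathcal C_{ij}$, the argument for (8), with $\mu_f$ in place of $\beta_{l_j}$, gives $\|g_j-f\|\le9\cdot2^{-j}$ for large $j$. The path above then has length at most $9\cdot2^{-j}+O(2^{-ak_j})$. So the modified scheme eventually always reports $\tau_{2^k}$.

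## 4 Proof of Theorem 2

We first show that a consistent scheme can be made to retrace a martingale backwards. As in the negative results of [1] and [9], each time scale is chosen after the scheme has settled on the preceding one.

**Lemma 4.** *Let $\Phi$ be as in Theorem 2, and let $z_0=f,z_1,\ldots,z_d$ be a martingale of densities on a finite probability space. Let $z^*$ be the subsequence of its terms that belong to $\mathcal F(\alpha)$. If $\epsilon'>\epsilon$, then*
$$\sup_{\mathbf X}E\,N_\epsilon(\Phi,\mathbf X)\ge E\,N_{\epsilon'}(z^*),$$
*where the supremum is over hidden Markov processes with marginal density $f$.*

**Proof.** We may assume that $d\ge1$. Take as states the paths of the martingale that have positive probability. Let $Q_j$ be the transition matrix that keeps $z_0,\ldots,z_j$ and redraws the rest of the path from its conditional law. For positive numbers $\rho_0,\ldots,\rho_{d-1}$ with sum less than one, put
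$$P_i=\mathrm{Id}+\sum_{j=i}^{d-1}\rho_j(Q_j-\mathrm{Id}),\qquad0\le i\le d.$$
Each $P_i$ preserves the law of the martingale. Start a chain $Y_1,Y_2,\ldots$ from that law, and let $X_t$ have conditional density $z_d(Y_t)$.

The irreducible classes of $P_i$ are the sets of paths that agree up to time $i$, and each class is aperiodic. Under $P_i$, conditionally on the class of $Y_1$, the observations therefore form a hidden Markov process with marginal density $z_i(Y_1)$.

Fix $\eta\in(0,1)$. We choose $n_d,\rho_{d-1},n_{d-1},\ldots,\rho_0,n_0$ in this order, with $n_d<\cdots<n_0$. When $n_i$ is to be chosen, $P_i$ is already determined. By consistency on each of its finitely many classes, we can take $n_i$ so large that the event
$$B_i=\Big\{z_i(Y_1)\in\mathcal F(\alpha),\ \ \|\phi_{n_i}-z_i(Y_1)\|>\frac{\epsilon'-\epsilon}2\Big\}$$
has probability at most $\eta$ under $P_i$. If $i\ge1$, we then put $\rho_{i-1}=\eta/(d\,n_i)$.

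Corresponding rows of $P_0$ and $P_i$ are at total variation distance at most $\sum_{j<i}\rho_j\le\eta/n_i$. The two processes can thus be coupled to agree up to time $n_i$ with probability at least $1-\eta$. Hence $B_i$ has probability at most $2\eta$ under $P_0$.

Outside $\bigcup_iB_i$, a subsequence of the estimates follows $z^*(Y_1)$ in reverse order, to within $(\epsilon'-\epsilon)/2$. Since $N_{\epsilon'}(z^*)\le d$, the process governed by $P_0$ satisfies
$$E\,N_\epsilon(\Phi,\mathbf X)\ge E\,N_{\epsilon'}(z^*)-2d(d+1)\eta.$$
It is a hidden Markov process with marginal $f$, and $\eta$ was arbitrary. $\Box$

Next we construct a martingale with nearly as many fluctuations per unit of entropy as Lemma 3 permits. Like the example of Neyman [8], it is built from binary martingales. To reach the sharp constant, we stop these at a small bias and then reuse the remaining entropy. For $0<a\le1$, let
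$$I(a)=\tfrac12\big[(1+a)\log(1+a)+(1-a)\log(1-a)\big].$$
Then $I(1)=\log2$, and $I(a)\sim a^2/2$ as $a\to0$.

**Lemma 5.** *Let $0<a\le1$, let $b\ge2$ and $m\ge1$ be integers, and put*
$$\kappa=\frac{2m\,b(b-1)}{m\,I(a)+\log(2m+2)}.$$
*For each $M\ge1$ there is a martingale $w$ of probability vectors on $M$ symbols, starting at the uniform vector, such that in the $\ell^1$ norm*
$$E\,N_{a/b}(w)\ge\kappa\,(\log M-m\log2).$$
*Each step has finitely many outcomes, and the martingale terminates almost surely.*

**Proof.** Consider first a simple symmetric random walk started at $0$. The time at which it hits $\pm b^2$ has mean $b^4$. Cut the walk into consecutive pieces, ending each piece when its maximum and minimum first differ by $b$. Increasing this difference from $j$ to $j+1$ takes mean time $j+1$. So the durations of the pieces are independent and identically distributed, with mean $b(b+1)/2$.

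Let $Z$ be the number of pieces completed by the hitting time. Then $Z+1$ is a stopping time for the sequence of pieces, and Wald's identity gives $(EZ+1)\,b(b+1)/2\ge b^4$. Hence
$$EZ\ge2b(b-1).\tag{10}$$

We now argue by induction on $M$. For $M<2^m$ a constant martingale will do. For $M\ge2^m$ we perform three operations, each of which preserves the martingale property.

First, choose a uniformly random set of $M_1=2^m\lfloor M/2^m\rfloor\ge M/2$ symbols, and move to the uniform vector on it. Split this set into equal groups labelled by $\xi\in\{-1,1\}^m$.

Second, consider the probability vectors that give each symbol in group $\xi$ the mass
$$\frac1{M_1}\prod_{i=1}^m(1+s_i\xi_i).$$
Starting from $s=0$, move $s_1,\ldots,s_m$ one after another, each by fair steps $\pm a/b^2$ until it reaches $\pm a$. While $s_i$ is moving, the $\ell^1$ distance between two of these vectors equals the absolute difference of their values of $s_i$. By (10), this operation produces at least $2m\,b(b-1)$ fluctuations of size $a/b$ in expectation.

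Third, draw a symbol from the current vector, and condition that vector on the number $D$ of indices with $s_i\xi_i<0$. The variable $D$ is binomial with parameters $m$ and $(1-a)/2$; call its mass function $p$. The conditioned vector is uniform on
$$M'=M_12^{-m}\binom mD=\frac{M_1\,p(D)}{(1+a)^{m-D}(1-a)^D}$$
symbols, where $0^0=1$. We have $M'\le M/2$. Since the entropy of $D$ is at most $\log(m+1)$,
$$E\log M'\ge\log M-m\,I(a)-\log(2m+2).$$

Continue with the martingale already constructed for $M'$ symbols. The expected number of fluctuations is at least
$$2m\,b(b-1)+\kappa\,(E\log M'-m\log2)\ge\kappa\,(\log M-m\log2).\qquad\Box$$

**Proof of Theorem 2.** Take a family $u_1,\ldots,u_M$ with weights $p_1\ge\cdots\ge p_M>0$ as in the definition of $G(f)$, and put $p_{M+1}=0$. With $q_k=k(p_k-p_{k+1})$, we have
$$\sum_kq_k\,\frac{u_1+\cdots+u_k}k=\sum_ip_iu_i\le f,\qquad\sum_kq_k\le1.$$

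Start a martingale at $f$. With probability $q_k$ it moves to $(u_1+\cdots+u_k)/k$. It then continues as $\sum_{i\le k}w(i)u_i$, where $w$ is the martingale of Lemma 5 on $k$ symbols. With the remaining probability, if any, it moves to the normalization of $f-\sum_ip_iu_i$ and stops.

The mixtures $\sum_i w(i)u_i$ lie in $\mathcal F(\alpha)$ by convexity. Since the $u_i$ are carried by disjoint sets, the $L_1$ distance between two mixtures equals the $\ell^1$ distance between their weights. Stop the martingale after $d$ steps, apply Lemma 4, and let $d\to\infty$. By monotone convergence, whenever $a/b>\epsilon$,
$$\sup_{\mathbf X}E\,N_\epsilon(\Phi,\mathbf X)\ge\kappa\Big(\sum_kq_k\log k-m\log2\Big).$$

Summation by parts gives $\sum_kq_k\log k\ge\sum_kp_k\log k$. For $\theta>0$, the inequality $\log y\le y$ gives
$$\sum_kp_k\log\frac1{p_k}-(1+\theta)\sum_kp_k\log k\le\sum_kk^{-1-\theta}\le1+\frac1\theta.$$
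Taking the supremum over families, we conclude that
$$\sup_{\mathbf X}E\,N_\epsilon(\Phi,\mathbf X)\ge\frac\kappa{1+\theta}\Big(G(f)-(1+\theta)\big(\theta^{-1}+m\log2\big)\Big).\tag{11}$$

Choose $b=\lceil a/\epsilon\rceil-1$, so that $a/b>\epsilon$. As $\epsilon\to0$ with $a$ and $m$ fixed,
$$\kappa\,\epsilon^2\to\frac{2a^2}{I(a)+m^{-1}\log(2m+2)}.$$
Take $a$ and $\theta$ small, and then $m$ large, so that this limit exceeds $(4-\delta)(1+\theta)$. The first assertion follows from (11) with $C_\delta=(1+\theta)(\theta^{-1}+m\log2)$; it is trivial when $G(f)\le C_\delta$.

For the second assertion take $a=m=\theta=1$. If $\epsilon\le1/3$, then $b\ge2$ and
$$b(b-1)\ge\tfrac29(b+1)^2\ge\frac2{9\epsilon^2}.$$
Thus $\kappa/2=b(b-1)/\log8\ge1/(10\epsilon^2)$. The constant subtracted from $G(f)$ in (11) is $2+2\log2<4$. $\Box$

**Proof of Corollary 2.** By (1), a scheme consistent for $\Omega(\alpha)$ satisfies the hypothesis of Theorem 2, and the lower bounds of that theorem apply to $R_\epsilon(f)$. Theorem 1 gives the upper bounds. It remains to estimate $G(f)$.

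Partition the line into consecutive intervals $A_i$, $i\in\mathbb Z$, of length $2/\gamma$. The uniform density on $A_i$ has variation $\gamma$, so it belongs to $\mathcal F(\alpha)$. With $p_i=(2/\gamma)\operatorname{ess\,inf}_{A_i}f$, it follows that
$$G(f)\ge\sum_ip_i\log(1/p_i).$$

(a) Place a mode of $f$ at the common endpoint of $A_{-1}$ and $A_0$, and let $q_i=\mu_f(A_i)$. Then $p_i\ge q_{i+1}$ for $i\ge0$, and $p_i\ge q_{i-1}$ for $i\le-1$. The function $\zeta(t)=t\log(e/t)$ increases from 0 to 1 on $[0,1]$. By Jensen's inequality on each interval,
$$H(f)\le\sum_iq_i\log\frac2{q_i}\le\sum_i\zeta(q_i)\le2+\sum_i\zeta(p_i)\le3+G(f).$$
Both statements in (a) follow.

(b) Let $v$ be the total variation of $f$ on the line, and suppose that $\gamma\ge2v$. Then $\sum_ip_i\ge1-2v/\gamma$. Also $p_i\le v/\gamma$, because $f\le v/2$. Therefore
$$G(f)\ge\Big(1-\frac{2v}\gamma\Big)\log\frac\gamma v\ge\log\frac\gamma v-1.$$
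Since $H(f)=h(f)+\log\gamma$, the upper and lower bounds agree to first order. $\Box$
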